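\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erfc}{erfc}

\title{A short proof of the closure of the Monte Carlo equations\\
in the spherical Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonilla, Padilla, Parisi and Ritort found closed equations for the
Metropolis dynamics of the spherical Sherrington--Kirkpatrick model. We
prove them by computing one vector, the average accepted move. The
acceptance test sees only the component of a move along the gradient, so
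the computation involves a single Gaussian variable. The equations for
the one-time quantities, the correlation and the response are scalar
products of the result. The proof covers positive and zero temperature
together. It includes the convergence of individual runs and the
existence and uniqueness of the solution for all times.
\end{abstract}

\section{Introduction}

Glassy relaxation is usually simulated with the Metropolis algorithm and
usually analyzed with a Langevin equation. The spherical
Sherrington--Kirkpatrick (SK) model \cite{KTJ} allows an exact comparison
of the two. Its Langevin dynamics is well understood, both in physics
\cite{CD} and in mathematics \cite{BDG}.

Its Monte Carlo dynamics was solved by Bonilla, Padilla, Parisi and
Ritort in a letter \cite{letter} and in a longer paper \cite{BPPR}, which
we call BPPR. Their main result is a closed equation for the generating
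function of the one-time quantities, with companion equations for the
correlation and the response. For each of the three families of
observables they determine the joint density of its increment and of the
energy increment. This requires Fourier representations of the
constraints, an $N$-dimensional integral and an expansion in $1/N$. They
then integrate the density against the Metropolis factor. The passage
from average increments to deterministic equations is taken for granted.
We know of no other derivation for this model.

The closest rigorous work concerns the Metropolis algorithm in flat
space, started out of equilibrium. Christensen, Roberts and Rosenthal
\cite{CRR} treated an isotropic Gaussian target. Jourdain, Leli\`evre and
Miasojedow \cite{JLM} treated product measures, by tightness and a
nonlinear martingale problem. Kuntz, Ottobre and Stuart \cite{KOS}
treated perturbations of Gaussian measures, by a diffusion limit in a
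Hilbert space. Up to a change of parameters, the positive-temperature
coefficients of BPPR reappear in \cite{JLM,KOS}. These theorems cover
neither the spherical constraint nor zero temperature, and we do not use
them.

Our aim is a short and complete proof of the result of BPPR. It needs no
joint densities, no Fourier integrals and no limiting diffusion, and it
rests on three observations.
\begin{enumerate}
\item The tangential components of a move orthogonal to the gradient are
asymptotically independent of its acceptance, so they average to zero.
This gives all three equations at once.
\item The hierarchy of moments is an ordinary differential equation in a
weighted sequence space, and the algorithm is an Euler scheme for it with
a small noise.
\item The Cauchy--Schwarz inequality keeps the solution away from the
singularity of the coefficients, at every temperature.
\end{enumerate}
The tools behind the first two are known. Splitting a Gaussian move along
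the gradient is standard in the theory of evolution strategies
\cite{Beyer,AAH}; see also \cite{WSPT} for small Metropolis moves. The
martingale and Gronwall argument goes back to Kurtz \cite{Kurtz,DN}, and
it has been applied to infinite families of spectral observables in the
study of stochastic gradient descent \cite{CPPS}.

Section II recalls the model and the tools. Section III states and proves
the theorem. Section IV compares the equations with those printed in BPPR
and with the Langevin ones, and Section V concludes. Two elementary
verifications are left to the Appendices.

\section{The model and the tools: a reminder}

The spins satisfy $\sum_i\sigma_i^2=N$, so $u=\sigma/\sqrt N$ is a unit
vector. In an external field $\sqrt N f$ the Hamiltonian is
\begin{equation}
\Ham=-N\bigl(\tfrac12\,u\cdot Ju+f\cdot u\bigr).
\end{equation}
The field vanishes except when we measure the response. The matrix $J$ is
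symmetric with zero diagonal, and the $J_{ij}$, $i<j$, are independent
centered Gaussians of variance $1/N$. Almost surely $\|J\|\to2$ and, for
every $k$,
\begin{equation}\label{wigner}
\frac1N\tr J^k\to w_k=\av{\lambda^k},\qquad
\av{p}=\int_{-2}^2p(\lambda)\,\frac{\sqrt{4-\lambda^2}}{2\pi}\,d\lambda
\end{equation}
(see \cite{BS}, Chapters 2 and 5). We fix such a realization and take $N$
so large that $\|J\|\le3$. Note that $w_0=w_2=1$ and $w_1=0$.

\subsection{Moments and generating functions}

Let $\M$ be the Hilbert space of sequences $h=(h_k)_{k\ge0}$ with norm
$\|h\|^2=\sum_k16^{-k}h_k^2$. The shift $(Sh)_k=h_{k+1}$ is a bounded
operator on $\M$. For two vectors of $\mathbb R^N$ put
\[
[z,z']=(z\cdot J^kz')_{k\ge0},\qquad\text{so that}\qquad
\|[z,z']\|\le2|z||z'|,\qquad [z,Jz']=S[z,z'].
\]
For sequences bounded by a constant times $3^k$, termwise convergence
implies convergence in $\M$. In particular (\ref{wigner}) holds in $\M$.

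The generating function $\sum_kh_kx^k/k!$ is bounded by $e^{4|x|}\|h\|$.
Hence convergence in $\M$ implies locally uniform convergence of
generating functions. The generating function of $[z,z']$ is
$z\cdot e^{xJ}z'$. The operator $S$ acts as $\partial/\partial x$, and
$e^{sS}$ acts as the translation $x\to x+s$. On the moments of a measure
on $[-2,2]$, $e^{sS}$ acts by multiplying the measure by $e^{s\lambda}$.

\subsection{From small steps to a differential equation}

Fix a time horizon $t_*$. We write $o_P(1)$ for an error that tends to
zero in probability as $N\to\infty$, uniformly over the steps
$n\le Nt_*$. The expectation given the past up to step $n$ is $\Ex_n$,
and $\Delta X_n=X_{n+1}-X_n$. The following is the argument of
\cite{Kurtz,DN} in the form we need.

\begin{lemma}\label{euler}
Let $Y:[0,t_*]\to\M$ be continuously differentiable. For each $N$ let
$X_n$ be an adapted process in $\M$ with $\Ex\|\Delta X_n\|^2\le C/N^2$,
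and put $e_n=\|X_n-Y(n/N)\|$. Suppose that $e_0\le\eta+o_P(1)$ and
\[
\|N\Ex_n\Delta X_n-\dot Y(n/N)\|\le Le_n+\eta+o_P(1)
\qquad\text{whenever }e_n\le\delta,
\]
where the constants satisfy $\eta'=(1+t_*)e^{Lt_*}\eta<\delta$. Then
$e_n\le\eta'+o_P(1)$.
\end{lemma}

\begin{proof}
The martingale $M_n=\sum_{j<n}(\Delta X_j-\Ex_j\Delta X_j)$ has
orthogonal increments. Doob's inequality gives
$\Ex\max_n\|M_n\|^2\le4Ct_*/N$. The Riemann sums of $\dot Y$ converge
uniformly. Hence, as long as $e_j\le\delta$ for all $j<n$,
\[
e_n\le Q+\frac LN\sum_{j<n}e_j,
\]
where $Q=(1+t_*)\eta+o_P(1)$ does not depend on $n$. With probability
tending to one, $Qe^{Lt_*}<\delta$. On that event induction gives
$e_n\le Q(1+L/N)^n\le Qe^{Lt_*}<\delta$ for all $n\le Nt_*$.
\end{proof}

\section{The Monte Carlo dynamics}

A proposed move is $\sigma\to\sigma+r/\sqrt N$, where the $r_i$ are
independent centered Gaussians of variance $\rho^2>0$. BPPR enforce the
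spherical constraint by conditioning in their calculation, and by
renormalizing in their simulations. Both rules rotate $u$ by a random
angle $\theta\in[0,\pi]$ towards a unit vector $v\perp u$, which is
uniform and independent of $\theta$. The proposed displacement of $u$ is
therefore
\begin{equation}\label{move}
\xi=v\sin\theta-\frac{\ell}{2N}\,u,\qquad \ell=2N(1-\cos\theta).
\end{equation}
For both rules the law of $\ell$ does not depend on $u$, and
$\ell\to\rho^2$ in $L^4$ (Appendix A). We use nothing else about them.

At temperature $T=1/\beta\ge0$ the move is accepted when
$\Delta\Ham\le TW$, where $W$ is an independent exponential variable of
mean one. This is the Metropolis rule. Let $\chi$ be the indicator of
acceptance, so that $u_{n+1}=u_n+\chi\xi$. One unit of time consists of
$N$ moves: $u(t)=u_{\lfloor Nt\rfloor}$.

The coefficients of the equations depend on two numbers
$\kappa\in\mathbb R$ and $B>0$. With $Z$ a standard Gaussian independent
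of $W$, define
\begin{gather}
D=\tfrac12\rho^2\kappa-\rho\sqrt B\,Z,\qquad
\chi_0=\mathbf 1\{D\le TW\},\label{D}\\
a=\frac{2\rho}{\sqrt B}\,\Ex[Z\chi_0],\qquad
c=\rho^2\,\Ex\chi_0,\qquad b=-a\kappa-c.\label{abc}
\end{gather}
These averages are evaluated in Appendix B. With
$\alpha=\rho\kappa/\sqrt{8B}$,
\begin{equation}\label{explicit}
a=\begin{cases}
\rho^2\beta\,e^{\rho^2\beta(\beta B-\kappa)/2}
\erfc\bigl(\rho\beta\sqrt{B/2}-\alpha\bigr),&T>0,\\[2pt]
\rho\sqrt{2/(\pi B)}\;e^{-\alpha^2},&T=0,
\end{cases}
\qquad c=\frac{\rho^2\erfc\alpha+Ta}{2}.
\end{equation}
In particular $a$ and $c$ are positive and smooth for $B>0$.

\begin{theorem}
Suppose that the moments $u_0\cdot J^ku_0$ converge in probability to
those of a probability measure $\nu_0$ on $[-2,2]$ of positive variance.
Put $g_0(x)=\int e^{x\lambda}d\nu_0$.

\smallskip\noindent
{\rm(i) One-time quantities.} Consider the problem
\begin{equation}\label{g}
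\frac{\partial g}{\partial t}=a(t)\frac{\partial g}{\partial x}+b(t)g
+c(t)\av{e^{x\lambda}},\qquad g(x,0)=g_0(x),
\end{equation}
with coefficients evaluated at $\kappa=\partial_xg(0,t)$ and
$B=\partial_x^2g(0,t)-\kappa^2$. It has exactly one solution for $t\ge0$
of the form $g=\int e^{x\lambda}d\nu_t$, with $\nu_t$ a probability
measure on $[-2,2]$ of positive variance. Moreover
$u(t)\cdot e^{xJ}u(t)\to g(x,t)$, the energy per spin tends to
$E(t)=-\kappa/2$, and the acceptance probability tends to
$A(t)=c(t)/\rho^2$.

\smallskip\noindent
{\rm(ii) Correlation.} For fixed $t'$ and $t\ge t'$, we have
$u(t')\cdot e^{xJ}u(t)\to K(x,t',t)$, where
\begin{equation}\label{K}
\frac{\partial K}{\partial t}=\frac{a(t)}2\frac{\partial K}{\partial x}
+\frac{b(t)}2K,\qquad K(x,t',t')=g(x,t').
\end{equation}

\noindent
{\rm(iii) Response.} Let $\Gamma(x,t',t)$ vanish for $t<t'$ and solve
\begin{equation}\label{Gamma}
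\frac{\partial\Gamma}{\partial t}
=\frac{a(t)}2\frac{\partial\Gamma}{\partial x}+\frac{b(t)}2\Gamma
+\av{e^{x\lambda}}\,\delta(t-t').
\end{equation}
Let $m$ be an independent standard Gaussian vector, let $\epsilon>0$ be
small, and put $G=m\cdot e^{xJ}\sigma(t)/(\epsilon N)$. If $\sigma$ is
displaced by $\epsilon m$ at time $t'$ and renormalized, then
$G=\Gamma+O(\epsilon)+o_P(1)$ for $t>t'$. If instead a field term
$-\epsilon\varphi(t)\,m\cdot\sigma$ with continuous $\varphi$ is added to
the Hamiltonian, then
\begin{equation}\label{field}
G=\int_0^t\varphi(t')\,\frac{a(t')}2\,\Gamma(x,t',t)\,dt'
+O(\epsilon)+o_P(1).
\end{equation}
\end{theorem}

The limits $N\to\infty$ hold in probability, uniformly for bounded $x$
and $t$, and also moment by moment. They are taken at fixed $\epsilon$,
and the constants in $O(\epsilon)$ do not depend on $N$. All the
observables are bounded in $L^2$, so the same statements hold for their
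averages.

The variance of $\nu_t$ is the quantity called $B_1$ in BPPR, whose
coefficients are defined only when it is positive. For independent random
signs $\sigma_i=\pm1$, the moment $u_0\cdot J^ku_0$ has mean $\tr J^k/N$
and variance at most $2\cdot9^k/N$. In that case $\nu_0$ is the
semicircle law and $B(0)=1$.

\subsection{The average accepted move}

Fix $u$ and $f$, and split the force into its radial and tangential
parts:
\begin{equation}\label{split}
Ju+f=\kappa u+y,\qquad y\perp u,\qquad B=|y|^2.
\end{equation}
For $f=0$ and $h=[u,u]$ this gives $\kappa=h_1$ and $B=h_2-h_1^2$.

\begin{lemma}\label{step}
Let $a,b,c$ be evaluated at the $\kappa$ and $B$ of (\ref{split}). For
one move, $\Ex\chi=c/\rho^2+o(1)$ and
\begin{align}
N\,\Ex\,\Delta[z,u]&=\tfrac12(aS+b)[z,u]+\tfrac12a\,[z,f]+o(1),
\label{two}\\
N\,\Ex\,\Delta[u,u]&=(aS+b)[u,u]+a\,[u,f]+c\,w+o(1).\label{one}
\end{align}
The errors are uniform in $\M$ for bounded $z$ and $f$ and for $B$ bounded
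away from zero. Whatever the value of $B$, both increments have mean
square norm $O(N^{-2})$.
\end{lemma}

\begin{proof}
Write $v=\gamma/|\gamma|$, where $\gamma$ is a standard Gaussian vector
in $u^\perp$, independent of $\theta$. Since
$N\sin^2\theta=\ell(1-\ell/4N)$, the variable
$\zeta=\sqrt N\sin\theta-\rho|\gamma|/\sqrt N$ tends to zero in $L^4$. It
is independent of $v$, and (\ref{move}) becomes
\[
N\xi=\rho\gamma+\sqrt N\,\zeta v-\tfrac12\ell u.
\]
Let $\simeq$ denote equality up to an error that tends to zero in $L^2$,
uniformly in the parameters. For a bounded vector $z$ and a symmetric
matrix $F$ of bounded norm,
\begin{equation}\label{approx}
N\,z\cdot\xi\simeq\rho\,z\cdot\gamma-\tfrac12\rho^2\,z\cdot u,\qquad
N\,\xi\cdot F\xi\simeq\frac{\rho^2}N\,\gamma\cdot F\gamma
\simeq\frac{\rho^2}N\tr F.
\end{equation}
The first relation holds because $\Ex(z\cdot v)^2\le|z|^2/(N-1)$. The
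second holds because $|\sqrt N\xi-\rho\gamma/\sqrt N|\to0$ in $L^4$. The
third holds because $\gamma\cdot F\gamma$ has mean $\tr F-u\cdot Fu$ and
variance at most $2N\|F\|^2$.

Put $Z=y\cdot\gamma/\sqrt B$. By (\ref{approx}) and $\tr J=0$,
\begin{equation}\label{energy}
\Delta\Ham=-N\,\xi\cdot(Ju+f)-\tfrac12N\,\xi\cdot J\xi
\simeq\tfrac12\rho^2\kappa-\rho\sqrt B\,Z=D.
\end{equation}
For any $q>0$, the indicators $\chi$ and $\chi_0$ can differ only if
$|\Delta\Ham-D|>q$ or $|D-TW|\le q$. The first event has probability
$o(1)$. The second has probability at most $q/(\rho\sqrt B)$, by the
bound on the density of $D$. Hence $\chi\simeq\chi_0$. By Cauchy--Schwarz
we may replace $\chi$ by $\chi_0$, and use (\ref{approx}), when we
average $\chi\,Nz\cdot\xi$ and $\chi\,N\xi\cdot F\xi$.

The part of $\gamma$ orthogonal to $y$ is centered and independent of
$\chi_0$. Therefore
$\rho\,\Ex[\chi_0\gamma]=\rho\,\Ex[\chi_0Z]\,y/\sqrt B=ay/2$, and the
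average accepted move is
\begin{equation}\label{key}
\boxed{\;N\,\Ex[\chi\xi]=\tfrac12(ay-cu)+o(1)
=\tfrac12(aJ+b)u+\tfrac12af+o(1).\;}
\end{equation}
The error is small in Euclidean norm because (\ref{approx}) is uniform in
$z$. In the same way, the choice $F=(J/3)^k$ gives
$N\,\Ex\bigl(\chi[\xi,\xi]\bigr)=cw+o(1)$ in $\M$. Now
\[
\Delta[z,u]=\chi[z,\xi],\qquad
\Delta[u,u]=2\chi[u,\xi]+\chi[\xi,\xi],
\]
so (\ref{two}) and (\ref{one}) follow. Finally, (\ref{approx}) does not
involve $B$. It bounds the $L^2$ norm of the $k$th component of either
increment by $C3^k/N$, which proves the last assertion.
\end{proof}

\subsection{The one-time quantities}

Equation (\ref{one}) with $f=0$ leads us to the differential equation
\begin{equation}\label{ode}
\dot h=V(h)=(aS+b)h+cw,\qquad \kappa=h_1,\quad B=h_2-h_1^2,
\end{equation}
started from the moments of $\nu_0$. In terms of generating functions
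this is (\ref{g}). Conversely, the moments of a solution of (\ref{g}) of
the stated form are continuous in $t$ and bounded by $2^k$. They form a
continuous curve in $\M$, and integrating (\ref{g}) in time shows that
this curve solves (\ref{ode}).

The vector field $V$ is bounded and Lipschitz on bounded subsets of $\M$
on which $B$ is bounded away from zero. So (\ref{ode}) has a unique
maximal solution in $\{B>0\}$. To see that it exists for all times, it is
enough to bound $\|h\|$ from above and $B$ from below on finite
intervals.

Along the solution define
\[
s(t',t)=\frac12\int_{t'}^ta,\qquad
R(t',t)=\exp\Bigl(\frac12\int_{t'}^tb\Bigr),\qquad
U(t',t)=R(t',t)\,e^{s(t',t)S}.
\]
Variation of constants gives
\begin{equation}\label{duhamel}
h(t)=U(0,t)^2h(0)+\int_0^tc(t')\,U(t',t)^2w\,dt'.
\end{equation}
Since $U$ multiplies measures by a positive function, $h(t)$ is the
moment sequence of a positive measure $\nu_t$ on $[-2,2]$. Its mass stays
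equal to one, because $\dot h_0=(ah_1+c)(1-h_0)$. Thus $|h_k|\le2^k$, and
$\|h\|$ is bounded.

The components $k=1,2$ of (\ref{ode}), together with
$|\lambda-h_1|\le4$, give
\[
\dot B=a\int(\lambda-h_1)^3\,d\nu_t+c\,(1+h_1^2-B)\ \ge\ -4aB+c-\rho^2B.
\]
Cauchy--Schwarz in (\ref{abc}) gives $a\sqrt B\le2\sqrt c$. Hence
$4aB\le8\sqrt{cB}\le c+16B$, and
\begin{equation}\label{lower}
\dot B\ge-(16+\rho^2)B,\qquad B(t)\ge B(0)\,e^{-(16+\rho^2)t}.
\end{equation}
The solution is therefore global.

We now compare $X_n=[u_n,u_n]$ with $Y=h$ on $[0,t_*]$. For later use we
allow a field $|f|=O(\epsilon)$ and an initial error
$O(\epsilon)+o_P(1)$. Choose $\delta$ so small that $B$ stays away from
zero within distance $\delta$ of the curve $h$. The field changes the
$\kappa$ and $B$ of (\ref{split}) by $O(\epsilon)$. So for small
$\epsilon$ and $e_n\le\delta$, equation (\ref{one}) reads
\[
N\Ex_n\Delta X_n=V(X_n)+O(\epsilon)+o(1).
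\]
Since $V$ is Lipschitz there, Lemma \ref{euler} applies with
$\eta=O(\epsilon)$. Let $a_n,b_n,c_n$ be the coefficients of Lemma
\ref{step} at step $n$, and put $t=n/N$. We obtain
\begin{equation}\label{conv}
\|[u_n,u_n]-h(t)\|+|a_n-a(t)|+|b_n-b(t)|+|c_n-c(t)|
\le O(\epsilon)+o_P(1).
\end{equation}
The case $\epsilon=0$ proves part (i).

\subsection{The correlation and the response}

Once the coefficients are known from (\ref{conv}), equation (\ref{two})
is linear. Parts (ii) and (iii) correspond to two choices of $z$.

For the correlation take $z=u(t')$ and $f=0$, and start $X_n=[z,u_n]$ at
time $t'$. Its initial value is $h(t')+o_P(1)$, and
\[
N\Ex_n\Delta X_n=\tfrac12\bigl(a(t)S+b(t)\bigr)X_n+o_P(1).
\]
By Lemma \ref{euler}, $X_n$ converges to $U(t',t)h(t')$. The generating
function of this sequence solves (\ref{K}), which proves (ii).

For the response take $z=m/\sqrt N$, regarded as known from time zero,
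and put $X_n=[z,u_n]/\epsilon$. The variable $z\cdot J^kz$ has mean
$\tr J^k/N$. For a unit vector $u$ independent of $z$, the variable
$z\cdot J^ku$ has mean zero. Both have variance at most $2\cdot9^k/N$, so
\begin{equation}\label{z}
[z,z]=w+o_P(1),\qquad [z,u]=o_P(1).
\end{equation}
In particular we may discard the event $|z|>2$.

In the presence of the field we have $f=\epsilon\varphi(t)z$ and
$X_0=o_P(1)$. Divide (\ref{two}) by the fixed number $\epsilon$, and use
(\ref{conv}) and (\ref{z}). As long as $X_n$ lies in a bounded set that
does not depend on $\epsilon$,
\begin{equation}\label{linear}
N\Ex_n\Delta X_n=\tfrac12\bigl(a(t)S+b(t)\bigr)X_n
+\tfrac12a(t)\varphi(t)\,w+O(\epsilon)+o_P(1).
\end{equation}
Lemma \ref{euler} applies with $\delta=1$, $\eta=O(\epsilon)$ and
\[
Y(t)=\int_0^t\varphi(t')\,\frac{a(t')}2\,U(t',t)w\,dt'.
\]
The generating function of $U(t',t)w$ is $\Gamma$, so this proves
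(\ref{field}).

For the displacement, the vector $u=u(t')$ is independent of $z$ and is
replaced by $(u+\epsilon z)/|u+\epsilon z|$. This changes $[u,u]$ by
$O(\epsilon)$, so (\ref{conv}) holds from time $t'$ on. By (\ref{z}),
$X_n$ restarts from $w/\sqrt{1+\epsilon^2}+o_P(1)$. It then obeys
(\ref{linear}) with $\varphi=0$, and Lemma \ref{euler} applies with
$Y(t)=U(t',t)w$. This completes the proof of the theorem. \qed

\section{Analysis of the equations}

\subsection{Explicit solutions}

The proof has also produced the solutions that BPPR obtain by
characteristics. For $t>t'$,
\begin{align*}
g(x,t)&=R(0,t)^2\,g_0\bigl(x+2s(0,t)\bigr)
+\int_0^tc(t'')\,R(t'',t)^2\,\av{e^{(x+2s(t'',t))\lambda}}\,dt'',\\
K(x,t',t)&=R(t',t)\,g\bigl(x+s(t',t),t'\bigr),\\
\Gamma(x,t',t)&=R(t',t)\,\av{e^{(x+s(t',t))\lambda}}.
\end{align*}
Equation (\ref{energy}) is their Gaussian law for the energy change, with
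mean $-\rho^2E$ and variance $\rho^2B$. The component $k=1$ of
(\ref{ode}) is their energy equation $\dot E=-\tfrac12ah_2+bE$.

\subsection{Comparison with the printed formulas}

A reader comparing with the arXiv version of BPPR will meet three
misprints. Each can be corrected from another place in that paper.
\begin{itemize}
\item In their Eqs.~(43) and (46), $\sqrt{2/B_1}$ should be
$\sqrt{B_1/2}$, as in their Appendix A.
\item In their Eq.~(43), the term $(4E-T)a$ should have the opposite
sign. Their Eq.~(53) gives $b=2Ea-\rho^2A$, which is our (\ref{abc}).
\item In their Eq.~(65), $a$ and $b$ should be halved, as the text before
it prescribes.
\end{itemize}
The unit source in their response equation corresponds to a displacement
of the spins. Part (iii) shows that a magnetic field produces the same
function multiplied by the mobility $a(t')/2$, a factor equal to one in
the Langevin case.

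\subsection{Relation to the Langevin dynamics}

In the time variable $s(0,t)$, equation (\ref{g}) becomes
\[
\partial_sg=2\,\partial_xg+2(2E-T_{\rm eff})\,g
+2T_{\rm eff}\av{e^{x\lambda}},\qquad T_{\rm eff}=c/a.
\]
This is the Langevin equation for $g$ at a time-dependent temperature. If
$T>0$ and the equilibrium relation $B=-2ET$ holds, then (\ref{explicit})
gives $a=\rho^2\beta\erfc\alpha$ and $A=\erfc\alpha$. In that case
$T_{\rm eff}=T$, and only the unit of time distinguishes the two
dynamics.

\section{Conclusions}

The Monte Carlo equations close because the average accepted move
(\ref{key}) is a combination of the force and of the configuration
itself. Its two coefficients are averages over one Gaussian variable, and
the inequality $a^2B\le4c$ between them makes the equations well posed
down to zero temperature. The theorem concerns the limit $N\to\infty$ on
finite time intervals. The adiabatic approximation, which BPPR propose
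without proof for the large-time behavior of the solution, is a separate
question that we have not addressed.

\appendix
\section{The two proposal rules}

Both rules are invariant under rotations. So $v$ is uniform and
independent of $\theta$, and the law of $\theta$ does not depend on $u$.
It remains to show that $\ell=N|\xi|^2$ tends to $\rho^2$ in $L^4$.

\emph{Renormalization.} The point $u+\xi$ is the point of the sphere
nearest to $u+r/N$. Hence $|\xi|\le2|r|/N$, and $\ell\le4|r|^2/N$ is
bounded in every $L^p$. If $r_\perp$ is the part of $r$ orthogonal to
$u$, then $\tan\theta=|r_\perp|/(N+u\cdot r)$. The law of large numbers
gives $\sqrt N\theta\to\rho$ in probability, and the claim follows.

\emph{Conditioning.} The Gaussian weight is $e^{-N\ell/2\rho^2}$ and the
surface element is proportional to $\sin^{N-2}\theta\,d\theta$. So the
density of $\ell$ is proportional to
\[
\ell^{(N-3)/2}e^{-N\ell/2\rho^2}\;\times\;(1-\ell/4N)_+^{(N-3)/2}.
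\]
The first factor defines the law of $\rho^2/N$ times a chi-square
variable with $N-1$ degrees of freedom. Under this law $\ell\to\rho^2$ in
$L^4$. The second factor is at most one, and under the same law it tends
to $e^{-\rho^2/8}$ in probability. The true law therefore has a uniformly
bounded density with respect to the chi-square law, and the claim
follows.

\section{The coefficients}

Here $\erfc x=\frac2{\sqrt\pi}\int_x^\infty e^{-q^2}dq$. The event
$D\le0$ is the event $Z\ge\sqrt2\,\alpha$, and it has probability
$\frac12\erfc\alpha$. At $T=0$ its indicator is $\chi_0$, so
$\Ex[Z\chi_0]=e^{-\alpha^2}/\sqrt{2\pi}$. This gives (\ref{explicit}).

For $T>0$, averaging over $W$ replaces $\chi_0$ by
$\min(1,e^{-\beta D})$. Completing the square gives
\[
I=\Ex\bigl[e^{-\beta D};\,D>0\bigr]
=\tfrac12\,e^{\rho^2\beta(\beta B-\kappa)/2}
\erfc\bigl(\rho\beta\sqrt{B/2}-\alpha\bigr).
\]
Then $\Ex\chi_0=\frac12\erfc\alpha+I$, and Gaussian integration by parts
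gives $\Ex[Z\chi_0]=\beta\rho\sqrt B\,I$. Hence $a=2\rho^2\beta I$, and
(\ref{explicit}) follows.

\begin{thebibliography}{99}

\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless and R. C. Jones,
Phys. Rev. Lett. \textbf{36}, 1217 (1976).

\bibitem{CD} L. F. Cugliandolo and D. S. Dean,
J. Phys. A \textbf{28}, 4213 (1995).

\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet,
Probab. Theory Relat. Fields \textbf{120}, 1 (2001).

\bibitem{letter} L. L. Bonilla, F. G. Padilla, G. Parisi and F. Ritort,
\emph{Analytical solution of the Monte Carlo dynamics of a simple
spin-glass model}, Europhys. Lett. \textbf{34}, 159 (1996).

\bibitem{BPPR} L. L. Bonilla, F. G. Padilla, G. Parisi and F. Ritort,
\emph{Closure of the Monte Carlo dynamical equations in the spherical
Sherrington-Kirkpatrick model}, arXiv:cond-mat/9602147 (1996).

\bibitem{CRR} O. F. Christensen, G. O. Roberts and J. S. Rosenthal,
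J. R. Stat. Soc. B \textbf{67}, 253 (2005).

\bibitem{JLM} B. Jourdain, T. Leli\`evre and B. Miasojedow,
\emph{Optimal scaling for the transient phase of the random walk
Metropolis algorithm: the mean-field limit},
Ann. Appl. Probab. \textbf{25}, 2263 (2015).

\bibitem{KOS} J. Kuntz, M. Ottobre and A. M. Stuart,
\emph{Diffusion limit for the random walk Metropolis algorithm out of
stationarity}, arXiv:1405.4896.

\bibitem{Beyer} H.-G. Beyer, \emph{The Theory of Evolution Strategies}
(Springer, 2001).

\bibitem{AAH} Y. Akimoto, A. Auger and N. Hansen,
\emph{Quality gain analysis of the weighted recombination evolution
strategy on general convex quadratic functions}, arXiv:1608.04813.

\bibitem{WSPT} S. Whitelam, V. Selin, S.-W. Park and I. Tamblyn,
\emph{Correspondence between neuroevolution and gradient descent},
arXiv:2008.06643.

\bibitem{Kurtz} T. G. Kurtz, J. Appl. Probab. \textbf{7}, 49 (1970).

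\bibitem{DN} R. W. R. Darling and J. R. Norris,
\emph{Differential equation approximations for Markov chains},
Probab. Surveys \textbf{5}, 37 (2008).

\bibitem{CPPS} E. Collins-Woodfin, C. Paquette, E. Paquette and
I. Seroussi, \emph{Hitting the high-dimensional notes: an ODE for SGD
learning dynamics on GLMs and multi-index models}, arXiv:2308.08977.

\bibitem{BS} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of
Large Dimensional Random Matrices}, 2nd ed. (Springer, 2010).

\end{thebibliography}
\end{document}
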